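\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ida}{\mathfrak{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\enc}[1]{\langle #1\rangle}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title{Small Scalar Tropical Circuits Can Require Exponential Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Scalar tropical circuits compute with $\max$, $+$, and multiplication by positive real constants. They capture the size of input-convex maxout networks (ICNNs) up to a polynomial. We show that their constants may have to be exponentially longer than those of the function they compute. We construct tropical polynomials of polynomial degree that have such circuits of polynomial size, although every circuit or ICNN for them with rational constants takes exponentially many bits to write down. The same functions have polynomial-size ReLU networks with weights $0,\pm1$.

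We also determine when constants from a subring $R$ of a number field can be replaced by constants from another ring $R'\neq\Z$. If every prime that is invertible in $R$ is invertible in $R'$, the cost is a constant factor. Otherwise it can be exponential. Both lower bounds come from one theorem, which forces every small circuit for a suitable polytope to solve most of a prescribed, exponentially large linear system.
\end{abstract}

\section{Introduction}

\emph{Tropical circuits} use the operations $\max$ and $+$ and are the standard model of pure dynamic programming~\cite{Juk23}. Hertrich and Stargalla~\cite{HS26} added gates that multiply by a positive real constant and called the result \emph{scalar tropical circuits} (STCs). An STC computes the support function $f_P(\omega)=\max_{q\in P}q^\top\omega$ of a polytope $P$ in the nonnegative orthant. For these functions, STCs are polynomially equivalent to the maxout version of \emph{input-convex neural networks} (ICNNs)~\cite{AXK17,HL24}.

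The model was introduced to find out how much power arbitrary real constants provide in the absence of subtraction. For bipartite matchings and directed spanning trees they provide little, since the exponential lower bounds of Jerrum and Snir~\cite{JS82} persist~\cite{HS26}.

In neighboring models, simple constants are known to suffice. A threshold gate needs only polynomially many bits per weight~\cite{MTT61}. With subtraction, every lattice polytope over which one can optimize in polynomial time has a polynomial-size circuit without any constants~\cite{KKT26}. We show that STCs and ICNNs behave differently.

\subsection{Our Contributions}

We state our results for circuits first and then translate them to dynamic programs and neural networks. They concern exact computation and allow arbitrary depth.

\paragraph{Lower Bounds on the Precision of Scalars.}
The size of an STC $\Phi$ counts its $\max$ and $+$ gates and ignores how complicated its scalars are. If the scalars are rational, the \emph{encoding length} $\enc\Phi$ is the size plus the total number of bits in their numerators and denominators. This raises the following question.
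\begin{center}
\emph{If a function with small integer slopes has a small STC,\\ does it have one of small encoding length?}
\end{center}
Our main result is that the answer is no.

\begin{restatable}{theorem}{precision}\label{thm:precision}
For every $m\geq1$ there is a lattice polytope $P_m$ in the nonnegative orthant, whose ambient dimension and coordinates are bounded by a polynomial in $m$, with the following properties.
\begin{enumerate}
\item The function $f_{P_m}$ has an STC of polynomial size with rational scalars. It also has a $(\max,+,-)$-circuit of polynomial size.
\item Every STC $\Phi$ for $f_{P_m}$ with rational scalars satisfies $\enc\Phi\geq2^m$.
\item Every STC for $f_{P_m}$ whose scalars are binary or decimal fractions, of any length, has size at least $2^m$.
\end{enumerate}
\end{restatable}

Thus long scalars are needed by every rational circuit of size well below $2^m$, and not only by the smallest one. In terms of the dimension $d$, the bound is $2^{d^{\Omega(1)}}$.

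\paragraph{A Classification of Rings of Scalars.}
An STC is \emph{over} a ring $R\subseteq\R$ if its scalars lie in $R$. All our rings contain $1$. If the length of the scalars is disregarded, we can say exactly when one ring can replace another.

\begin{restatable}{theorem}{rings}\label{thm:rings}
Let $R$ be a subring of a real number field of degree $D$, and let $R'\neq\Z$ be a subring of $\R$.
\begin{enumerate}
\item Suppose that every prime that is invertible in $R$ is invertible in $R'$. If $P$ is a lattice polytope and $f_P$ has an STC of size $s$ over $R$, then it has one of size $\mathcal O(D^2(s+1))$ over $R'$.
\item Otherwise, for infinitely many $d$ there is a lattice polytope $P\subset\R^d_{\geq0}$ with coordinates $\mathcal O(1)$ such that $f_P$ has an STC of size $\mathcal O(d)$ over $R$, while every STC for it over $R'$ has size $2^{\Omega(d)}$.
\end{enumerate}
\end{restatable}

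For example, $\sqrt2$ can always be traded for rational scalars at constant cost. Trading $1/3$ for decimal fractions can raise the size from linear to exponential, and it does not help to allow all real algebraic integers as well.

\paragraph{Proof Techniques.}
The method of~\cite{HS26} covers the vertices of $P$ by Minkowski sums contained in $P$. It is insensitive to the values of the scalars, so it cannot give strong bounds for a polytope that has a small STC. We instead read a prescribed number off the values of a gate.

Our function is a sum of convex functions, one for each node of an expander. On each edge, one endpoint adds a nonconvex function $\Psi$ and the other subtracts it. The sum therefore has small integer slopes, however complicated $\Psi$ is. The slopes of $\Psi$ form a solution of a linear system of our choice, and this is what makes the individual summands convex.

An arbitrary STC for the sum has to cut the expander at some gate. We show that, on one of the cut edges, this gate computes its own version of $\Psi$, which solves most of the system (Theorem~\ref{thm:forcing}). Linear systems of polynomial size have short solutions. For Theorem~\ref{thm:precision} we therefore use an exponentially large system. It performs repeated squaring, and it still does so after many of its equations are deleted.

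\paragraph{Implications for Dynamic Programs.}
One might expect to remove scalar gates by clearing denominators, which would give a pure dynamic program for a multiple of the optimum value. This fails for every multiple. If a tropical circuit of size $s$ computes $\nu f_{P_m}$ for a positive integer $\nu$, then $\nu\leq2^s$. Appending the scalar $1/\nu$ gives encoding length at most $2s+2$, so $s\geq2^{m-1}-1$.

\paragraph{Implications for Neural Networks.}
Enforcing convexity can cost exponentially many neurons~\cite{HS26}. Our results reveal a second cost, which counting neurons does not detect.

\begin{restatable}{corollary}{networks}\label{cor:networks}
The function $f_{P_m}$ has a maxout ICNN with polynomially many neurons, and a ReLU network of polynomial size with weights $0,\pm1$. Every maxout ICNN for it with rational weights has encoding length $2^{\Omega(m)}$.
\end{restatable}

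Theorem~\ref{thm:rings} also carries over to maxout ICNNs, with polynomial overhead in its first part.

\subsection{Further Related Work}

The arithmetic of weights has mostly been studied in connection with depth. Depth lower bounds for ReLU networks are known for integer weights~\cite{HHL23} and for decimal and other $N$-ary fractions~\cite{AHM25}, whereas two hidden layers suffice with unrestricted weights~\cite{BHRSY26}. Those lower bounds rest on divisibility of volumes. For size, Kolman, Kore\v{c}ek, and Tiwary~\cite{KKT26} prove the result on circuits with subtraction quoted above. They credit independent proofs to Barez and to Black, Hertrich, Kober, Loho, and Stargalla.

Several results force complicated numbers at a \emph{fixed} size. Fitting data with a given architecture can require algebraic weights of arbitrarily high degree~\cite{BHJMW23}. A smallest nonnegative factorization of a rational matrix can require irrational entries~\cite{CKMSW17,Shi21}. These results do not exclude simple numbers at a somewhat larger size. The closest analogues of Theorem~\ref{thm:precision} that we know are in proof complexity, where repeated squaring forces long coefficients in algebraic proofs~\cite{OD17,Hak21}. There, squaring is expressed by nonlinear axioms, while an STC cannot multiply two wires.

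We borrow several standard ideas. Walking down to a balanced gate is classical~\cite{Val80}, and our way of measuring balance follows the node weights of~\cite{HS26}. Cutting an expander is familiar from lower bounds for resolution~\cite{BW01}. Our squaring system merges two claims into a random point of the line through them, as in the interactive proofs of~\cite{LFKN92}.

\subsection{Outlook}

Our polytopes have small coordinates but are not 0-1 polytopes, which are the focus of~\cite{HS26}. We do not know whether a 0-1 polytope can force a particular prime or exponential precision. We also do not know whether irrational scalars that generate a field of exponential degree can always be replaced by rational ones at polynomial cost in size.

A further question is whether Theorem~\ref{thm:precision} has an analogue for linear programs. Rothvo\ss~\cite{Rot13} showed that a small extended formulation of a 0-1 polytope can be rounded to an approximate one of small encoding length. Our proof does not apply to exact formulations, because a linear program need not cut the expander.

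\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The map $\sgn$ acts coordinatewise, with $\sgn(0)=1$. A \emph{lattice polytope} has integral vertices. Sums and maxima of support functions correspond to Minkowski sums and convex hulls of unions, respectively.

\paragraph{Scalar Tropical Circuits.}
An STC is an acyclic circuit with one output. Its input gates hold a variable or $0$. Its other gates are binary $\max$ gates, binary $+$ gates, and unary gates that multiply by a positive real. In a \emph{signed} STC, an input gate may also hold the negative of a variable. Each gate $g$ computes the support function $f_g$ of a polytope $P_g$.

\paragraph{Traces.}
A \emph{trace} contains the output, one chosen predecessor of each of its $\max$ gates, and all predecessors of its other gates. With each maximum replaced by the chosen argument, a gate $g$ of the trace computes a linear function with gradient $q_g\in P_g$. We write $q$ for the gradient at the output. The trace is \emph{optimal} for an input $\omega$ if $q^\top\omega$ is the value of the circuit. Every input has an optimal trace, obtained by always choosing a larger argument.

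\begin{lemma}\label{lem:trace}
Let $\Phi$ be a signed STC over $R$ and let $g$ be a gate.
\begin{enumerate}
\item[(a)] If $g$ lies in a trace that is optimal for $\omega$, then $f_g(\omega)=q_g^\top\omega$.
\item[(b)] If $\Phi$ is an STC and $g$ lies in a trace, then $\supp(q_g)\subseteq\supp(q)$.
\item[(c)] If $\omega$ is integral, then $f_g(\omega)\in R$. If moreover the scalars are rational and $\Delta$ is the product of their denominators, then $\Delta f_g(\omega)$ is an integer of absolute value at most $2^{\enc\Phi}\|\omega\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $f_g(\omega)\geq q_g^\top\omega$ throughout the trace. Equality at a gate forces equality at its predecessors in the trace, which gives (a). In an STC all gradients are nonnegative, so nothing cancels, which gives (b).

For (c), expand $f_g(\omega)$ along maximizing arguments as a sum over at most $2^{\size(\Phi)}$ paths. Each path contributes its input value times the product of its scalars. After multiplication by $\Delta$, this product contains exactly one of the numerator and the denominator of each scalar gate.
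\end{proof}

The next lemma is a version of~\cite[Proposition~3.2]{HL24} that keeps track of the scalars.

\begin{lemma}\label{lem:signs}
Let a signed STC of size $s$ over $R$ compute $f_P$ with $P\subset\R^d$, and let $\tau$ be the coordinatewise minimum of $P$. Then $f_{P-\tau}$ has an STC of size $\mathcal O(d(s+1))$ over $R$. If $\tau\geq0$, so does $f_P$. For rational scalars, the new encoding length is polynomial in $d$ and the old one.
\end{lemma}
\begin{proof}
Let $\tau_g$ be the coordinatewise minimum of $P_g$. We compute $f'_g(\omega)=f_g(\omega)-\tau_g^\top\omega$ at every gate. Input gates become $0$, while $+$ gates and scalar gates are unchanged. At a $\max$ gate $g$ we add $(\tau_{g'}-\tau_g)^\top\omega$ to the value of each predecessor $g'$. These linear forms have nonnegative coefficients. If $\tau\geq0$, we can add $\tau^\top\omega$ at the output. The entries of $\tau_g$ are the numbers $-f_g(-e_j)$, so Lemma~\ref{lem:trace}(c) controls the new scalars.
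\end{proof}

\paragraph{Maxout Networks.}
Each neuron of a maxout network computes the maximum of two affine functions of the inputs and of earlier neurons. In an ICNN, the weights on earlier neurons are nonnegative. The encoding length is the number of neurons plus the total bit length of the weights.

An STC of size $s$ is an ICNN with at most $s+1$ neurons. Conversely, deleting the biases of a network that computes a support function does not change that function~\cite[Proposition~2.3]{HBDS23}. Expanding the weighted sums then turns an ICNN with $s$ neurons into a signed STC of size $\mathcal O(s(s+d))$, whose scalars are absolute values of weights.

\paragraph{Expanders.}
There is a constant $\gamma>0$ such that, for every even $n\geq4$, some simple $3$-regular graph on $n$ nodes has at least $\gamma n$ edges leaving every node set of size between $n/3$ and $2n/3$~\cite{Bol88}. We fix such a graph and orient its edges arbitrarily.

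\section{A General Strategy for Forcing Scalars}

In this section we turn a linear system into a polytope whose small circuits have to solve the system.

\paragraph{Succinct Systems.}
A \emph{system} has unknown functions $x_1,\dots,x_K\colon\{\pm1\}^\ell\to\R$, where $\ell\geq0$. The unknown $x_k$ may depend only on the coordinates in a given set $I_k\subseteq[\ell]$, its \emph{scope}. There are $T\geq1$ equations. Equation $t$ reads
\[
\sum_{k=1}^Kc_{tk}\,x_k(A)=b_t\qquad\text{for all }A\in Q_t.
\]
Here $b_t$ and the $c_{tk}$ are integers, the $c_{tk}$ are not all zero, and $Q_t=\{A:A_j=s_{tj}\text{ for }j\in J_t\}$ is a subcube.

Consider functions $x_k$ with the given scopes. A point $A$ is \emph{good} if every equation $t$ with $A\in Q_t$ holds at $A$. The functions form a \emph{solution} if all points are good, and a \emph{majority solution} if more than half of the points are good.

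A \emph{product function} with scope $I$ has the form $A\mapsto\prod_i\lambda_i(A_{D_i})$. The sets $D_i\subseteq I$ are pairwise disjoint and may be empty, and the maps $\lambda_i\colon\{\pm1\}^{D_i}\to[0,1]$ are its \emph{tables}. A \emph{product solution} is a solution consisting of product functions. The \emph{size} of a system with a product solution is $\ell+K+\sum_{t,k}|c_{tk}|$ plus the total number of table entries.

\begin{theorem}[Forcing Theorem]\label{thm:forcing}
There is a constant $c>0$ with the following property. Consider a system with a product solution $x^*$, of size $N$, whose table entries lie in a ring $R^*$. For every even $n\geq4$ there is a lattice polytope $P\subseteq[0,\mathcal O(N)]^d$ with $n\leq d\leq nN^{\mathcal O(1)}$ such that:
\begin{enumerate}
\item The function $f_P$ has an STC over $R^*$ and a $(\max,+,-)$-circuit, both of size $nN^{\mathcal O(1)}$.
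\item Let $\Phi$ be an STC for $f_P$ over a ring $R$, of size at most $2^{cn/N}$, and let $\ida\neq R$ be an ideal of $R$. Then there are a majority solution $x$ and a number $\delta\in R\setminus\ida$ with $\delta x_k(A)\in R$ for all $k$ and $A$. If $R=\Q$, then in addition every $x_k(A)$ has denominator at most $2^{\enc\Phi}$.
\end{enumerate}
\end{theorem}

\paragraph{Unit Coefficients.}
We first simplify the system. For every $k$, add an unknown $\bar x_k$ and the equation $x_k+\bar x_k=1$. Replace each term $c_{tk}x_k$ with $c_{tk}>0$ by a sum of $c_{tk}$ new unknowns $x'$, each subject to $x'+\bar x_k=1$. If $c_{tk}<0$, use $|c_{tk}|$ new unknowns subject to $x'+x_k=1$, and increase $b_t$ by $|c_{tk}|$. The new unknowns have scope $I_k$, and the new equations apply to all $A$.

A majority solution of the new system restricts to one of the old system. We may thus assume that $K,T=\mathcal O(N)$ and that equation $t$ reads
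\[
\sum_{k\in K_t}x_k(A)=b_t\qquad\text{for all }A\in Q_t,
\]
with $\emptyset\neq K_t\subseteq[K]$. For each $k$, either $x_k^*$ or $1-x_k^*$ is now a product function. In particular $0\leq b_t\leq K$. We add a trivial equation $t=0$ with $K_0=\emptyset$, $b_0=0$, and $Q_0=\{\pm1\}^\ell$.

\paragraph{Multiplying by a Product Function.}
Although an STC has no multiplication of wires, it can form convex combinations whose coefficients depend on the signs of its inputs.

\begin{lemma}\label{lem:multiply}
Let $F$ and $F'$ be computed by a signed STC whose variables include $w\in\R^\ell$. Let $x$ be a product function with scope $I$ and at most $N$ table entries, all in $R^*$. If $|F-F'|\leq|w_j|$ holds everywhere for all $j\in I$, then
\[
\|w\|_1+x(\sgn w)\,F+(1-x(\sgn w))\,F'
\]
can be computed with $\mathcal O((\ell+1)N)$ further gates and scalars in $R^*$.
\end{lemma}
\begin{proof}
Put $H_0=F$ and $H_0'=F'$, and define
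\[
H_i=\max_{s\in\{\pm1\}^{D_i}}\Bigl(s^\top w_{D_i}+\lambda_i(s)H_{i-1}+(1-\lambda_i(s))H'_{i-1}\Bigr),
\qquad H'_i=H'_{i-1}+\|w_{D_i}\|_1.
\]
Terms with coefficient zero are omitted. We claim that
\[
H_i-H_i'=(F-F')\prod_{i'\leq i}\lambda_{i'}(\sgn w_{D_{i'}}).
\]
Assume this for $i-1$, and compare a vector $s$ with $\sgn w_{D_i}$. If they differ in coordinate $j$, then choosing $s$ loses at least $2|w_j|$ in the first term. It gains at most $|H_{i-1}-H'_{i-1}|\leq|w_j|$ in the other two. So $s=\sgn w_{D_i}$ attains the maximum, which proves the claim. Finally, add $|w_j|$ to the last $H_i$ for every $j$ outside the sets $D_i$.
\end{proof}

Exchanging $F$ and $F'$ shows that the lemma also holds if $1-x$ is a product function.

\paragraph{The Functions on an Edge.}
We use variables $\xi=(w,z,r)\in\R^\ell\times\R^K\times\R$. Informally, $w$ selects a point $A$, the variable $z_k$ switches the unknown $x_k$ on or off, and equations are read off at the kink $r=0$. For $k\in[K]$ and $t\in[T]$, let
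\begin{align*}
a_k&=\max\bigl(\{-r,-z_k\}\cup\{-|w_j|:j\in I_k\}\bigr),\\
\bar a_t&=\max\bigl(\{-z_k:k\in K_t\}\cup\{-|w_j|:j\in[\ell]\}\cup\{-s_{tj}w_j:j\in J_t\}\bigr),\\
h_k&=(-a_k)_+,\qquad\bar h_t=(\min\{r,-\bar a_t\})_+,\qquad\bar h_0=0.
\end{align*}
For $0\leq t\leq T$, put
\begin{align*}
V_{tk}&=a_k, & U_{tk}&=\max\{a_k,0\} &&\text{if }k\notin K_t,\\
V_{tk}&=a_k+(\bar a_t)_+, & U_{tk}&=\max\{V_{tk},\bar a_t\} &&\text{if }k\in K_t.
\end{align*}
With $B=\|w\|_1$ and with $x_k^*$ short for $x_k^*(\sgn w)$, define
\[
X_t=\sum_k\bigl(3B+x_k^*U_{tk}+(1-x_k^*)V_{tk}\bigr),\qquad
Y_t=\sum_k\bigl(3B+(1-x_k^*)U_{tk}+x_k^*V_{tk}\bigr).
\]
The next lemma shows that these functions are convex and that they all depend on $x^*$ through the single function $\Psi=\sum_kx_k^*h_k$.

\begin{lemma}\label{lem:edge}
The functions $X_t$ and $Y_t$ have signed STCs over $R^*$ of size $N^{\mathcal O(1)}$. Moreover, $X_t=\tilde X_t+\Psi$ and $Y_t=\tilde Y_t-\Psi$, where
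\[
\tilde X_t=\sum_k(3B+V_{tk})-b_t\bar h_t,\qquad\tilde Y_t=\sum_k(3B+U_{tk})+b_t\bar h_t.
\]
\end{lemma}
\begin{proof}
If $k\notin K_t$, then $U_{tk}-V_{tk}=h_k$. If $k\in K_t$, then $\max\{a_k,\bar a_t\}=\max\{-r,\bar a_t\}$, and so
\[
U_{tk}-V_{tk}=(\min\{\bar a_t,0\}-a_k)_+=(-a_k)_+-(-\max\{a_k,\bar a_t\})_+=h_k-\bar h_t.
\]
Wherever $\bar h_t>0$ we have $\bar a_t<0$. There $\sgn w\in Q_t$, and hence $\sum_{k\in K_t}x_k^*=b_t$. It follows that $\sum_kx_k^*(U_{tk}-V_{tk})=\Psi-b_t\bar h_t$ everywhere, which gives both identities.

Since $B-|w_j|=\sum_{i\neq j}|w_i|$, the functions $a_k+B$ and $\bar a_t+B$ have signed STCs of polynomial size without scalar gates. So do $U_{tk}+2B$ and $V_{tk}+2B$. This is clear for $k\notin K_t$, and for $k\in K_t$ we have
\[
V_{tk}+2B=(a_k+B)+\max\{\bar a_t+B,B\},\qquad U_{tk}+2B=\max\{V_{tk}+2B,(\bar a_t+B)+B\}.
\]
In both cases $0\leq U_{tk}-V_{tk}\leq h_k\leq|w_j|$ for all $j\in I_k$. Thus Lemma~\ref{lem:multiply} computes every summand of $X_t$ and $Y_t$.
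\end{proof}

\paragraph{The Polytope.}
Take the expander on $n$ nodes. Each edge $e$ receives its own variables $\xi_e$. Each node $u$ receives a variable $y_{u,\sigma}$ for every map $\sigma$ from its three edges to $\{0,\dots,T\}$. Let
\begin{equation}\label{eq:node}
F_u=\max_\sigma\Bigl(y_{u,\sigma}+\sum_{e\text{ leaving }u}X_{\sigma(e)}(\xi_e)+\sum_{e\text{ entering }u}Y_{\sigma(e)}(\xi_e)\Bigr).
\end{equation}
By Lemma~\ref{lem:edge}, $\sum_uF_u$ is the support function of a polytope. Let $P$ be the translate of this polytope whose coordinatewise minimum is zero. The translation does not affect the $y$-coordinates, whose minimum is zero already.

\begin{proof}[Proof of Theorem~\ref{thm:forcing}, part 1]
Each $F_u$ involves $N^{\mathcal O(1)}$ variables and has a signed STC over $R^*$ of size $N^{\mathcal O(1)}$. Apply Lemma~\ref{lem:signs} to each $F_u$ and add the results. Coordinatewise minima are additive under Minkowski sums, so this computes $f_P$.

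The terms $\pm\Psi(\xi_e)$ in \eqref{eq:node} do not depend on $\sigma$, and they cancel between the two endpoints of $e$. Hence $\sum_uF_u$ is unchanged if we replace $X_t,Y_t$ by $\tilde X_t,\tilde Y_t$. The latter functions have integer slopes of absolute value $\mathcal O(N)$ and $(\max,+,-)$-circuits of size $N^{\mathcal O(1)}$. Every variable occurs in at most two of the $F_u$. Therefore $P$ is a lattice polytope with coordinates $\mathcal O(N)$, and $f_P$ has the claimed $(\max,+,-)$-circuit.
\end{proof}

\paragraph{Tests.}
A \emph{test} is a pair $(t,C)$, where $C$ is a polytope in $\xi$-space on which $X_t$ and $Y_t$ are affine. A function $\zeta(\xi)$ \emph{passes} the test if it is affine on $C$.

For $S\subseteq[K]$, let $z^S\in\{\pm1\}^K$ be $+1$ exactly on $S$, and write $z^k$ for $z^{\{k\}}$. For $A\in\{\pm1\}^\ell$, let $A^k$ be $A$ with the coordinates outside $I_k$ set to zero. Denoting segments by brackets, the \emph{tests at $A$} are the following.
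\begin{enumerate}
\item[(i)] $\bigl(t,\ \{A\}\times\{z^{K_t}\}\times[-1,1]\bigr)$, for every $t\geq0$ with $A\in Q_t$.
\item[(ii)] $\bigl(0,\ \{A\}\times\prod_k[0,z^S_k]\times\{r\}\bigr)$, for $r\in\{-1,0,1\}$ and every set $S$ that is a singleton or one of $K_0,\dots,K_T$.
\item[(iii)] $\bigl(0,\ [A^k,A]\times\{z^k\}\times[0,r]\bigr)$, for $r\in\{-1,1\}$ and $k\in[K]$.
\end{enumerate}
We check that these are tests. The function $B$ is affine on each of the sets.

In (i), we have $U_{tk}=V_{tk}=1$ for $k\notin K_t$. For $k\in K_t$ we have $a_k=-r$ and $\bar a_t=-1$, so $U_{tk}=V_{tk}=-r$.

In (ii), the coefficients $x_k^*$ are constant. The function $a_k=\max\{-r,-z_k\}$ and its positive part are affine for $z_k\in[-1,0]$ and for $z_k\in[0,1]$.

In (iii), we have $U_{0k'}=V_{0k'}=1$ for $k'\neq k$. Moreover $x_k^*$ is constant, and $a_k$ is the negative of the last coordinate, which does not change sign.

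We measure the kink of a function $\zeta$ at $r=0$ by
\[
\partial\zeta(w,z)=\zeta(w,z,1)-2\zeta(w,z,0)+\zeta(w,z,-1).
\]
Since $\Psi(A^k,z^k,r)=x_k^*(A)\,r_+$ for $|r|\leq1$, we have
\begin{equation}\label{eq:kink}
\partial\Psi(A^k,z^k)=x_k^*(A).
\end{equation}

\begin{lemma}\label{lem:tests}
If $\zeta$ passes all tests at $A$, then $\sum_{k\in K_t}\partial\zeta(A^k,z^k)=0$ for every $t$ with $A\in Q_t$.
\end{lemma}
\begin{proof}
Let $S$ and $r$ be as in (ii). Expand $\zeta$ around $z=0$ on the boxes for $S$ and for $K_0=\emptyset$, and subtract. This gives
\[
\zeta(A,z^S,r)-\zeta(A,z^\emptyset,r)=\sum_{k\in S}\bigl(\zeta(A,e_k,r)-\zeta(A,-e_k,r)\bigr).
\]
Comparing $S=K_t$ with the singletons, we obtain
\[
\partial\zeta(A,z^{K_t})-\partial\zeta(A,z^\emptyset)=\sum_{k\in K_t}\bigl(\partial\zeta(A,z^k)-\partial\zeta(A,z^\emptyset)\bigr).
\]
The tests (i) give $\partial\zeta(A,z^{K_t})=\partial\zeta(A,z^\emptyset)=0$. The tests (iii) give $\partial\zeta(A,z^k)=\partial\zeta(A^k,z^k)$.
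\end{proof}

\paragraph{Reading a Solution off a Gate.}
Now let $\Phi$ be any STC for $f_P$. We evaluate its gates on two kinds of inputs, with all unspecified variables set to zero. For a node $u$, the input $\one_u$ sets every $y_{u,\sigma}$ to $1$. For an edge $e=(u,v)$ and a point $\xi$, the input $\omega(e,\xi)$ sets
\[
\xi_e=\xi,\qquad y_{u,\sigma}=-\tilde X_{\sigma(e)}(\xi),\qquad y_{v,\sigma}=-\tilde Y_{\sigma(e)}(\xi).
\]
This input is integral whenever $\xi$ is. By Lemma~\ref{lem:edge}, it makes all choices of $\sigma$ in \eqref{eq:node} tie, at every node. For a gate $g$, define
\[
Z_{g,e}(\xi)=f_g(\omega(e,\xi)),\qquad\delta_{g,e}=f_g(\one_u)-f_g(\one_v),\qquad\zeta_{g,e}=Z_{g,e}-\delta_{g,e}\Psi.
\]

\begin{lemma}\label{lem:gate}
Assign a test $(t_e,C_e)$ to every edge $e$. Then $\Phi$ has a trace such that $\zeta_{g,e}$ passes the test $(t_e,C_e)$ for every gate $g$ of the trace and every edge $e$.
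\end{lemma}
\begin{proof}
For each node $u$, let $\sigma_u$ be the map $e\mapsto t_e$ on its edges. Define an input as follows. Put each $\xi_e$ in the relative interior of $C_e$, and choose $y$ so that $\sigma_u$ is the unique maximizer in \eqref{eq:node} for every $u$. Take a trace that is optimal for this input, and let $q$ be its gradient.

Up to the translation defining $P$, the point $q$ is a sum of maximizing points of the polytopes of the $F_u$. The point for $u$ is the unit vector of $y_{u,\sigma_u}$ plus, for each edge $e$ at $u$, a point $q^{u,e}$ that maximizes $\xi_e$ over the polytope of $X_{t_e}$ or $Y_{t_e}$, respectively.

The linear function $\xi\mapsto(q^{u,e})^\top\xi$ lies below a function that is affine on $C_e$, and touches it at a relative interior point. So the two agree on all of $C_e$. Since all $\sigma$ tie at $\omega(e,\xi)$, the trace is optimal for $\omega(e,\xi)$ whenever $\xi\in C_e$. It is also optimal for each $\one_u$, because this objective is constant on $P$.

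Let $g$ be a gate of the trace. By Lemma~\ref{lem:trace}(b), the coordinates $y_{u,\sigma}$ of $q_g$ vanish for $\sigma\neq\sigma_u$. By Lemma~\ref{lem:trace}(a), the remaining one equals $f_g(\one_u)$. For $e=(u,v)$ and $\xi\in C_e$, Lemma~\ref{lem:trace}(a) then gives
\[
Z_{g,e}(\xi)=q_{g,e}^\top\xi-f_g(\one_u)\tilde X_{t_e}(\xi)-f_g(\one_v)\tilde Y_{t_e}(\xi),
\]
where $q_{g,e}$ is the $\xi_e$-part of $q_g$. Subtracting $\delta_{g,e}\Psi$ yields
\[
\zeta_{g,e}(\xi)=q_{g,e}^\top\xi-f_g(\one_u)X_{t_e}(\xi)-f_g(\one_v)Y_{t_e}(\xi),
\]
which is affine on $C_e$.
\end{proof}

The function $\zeta_{g,e}$ depends only on $g$ and $e$, and not on the assigned tests. A gate that serves many assignments must therefore pass many tests.

\begin{proof}[Proof of Theorem~\ref{thm:forcing}, part 2]
Let $s=\size(\Phi)$. There are at most $L=6(K+T+1)=\mathcal O(N)$ tests at each point $A$. Repeat some of them so that there are exactly $L$. Independently for each edge, choose a uniformly random $A$ and then a uniformly random test at $A$. Consider the trace given by Lemma~\ref{lem:gate}.

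\textbf{A balanced gate.}
For a gate $g$, let $S(g)=\{u:f_g(\one_u)\notin\ida\}$. At the output $|S(g)|=n$, because $f_P(\one_u)=1\notin\ida$. At an input gate $|S(g)|\leq1$. Along the trace we have $f_g(\one_u)=q_g^\top\one_u$. Since $\ida$ is an ideal, the set $S(g)$ of a non-input gate of the trace is contained in the union of the sets of its predecessors in the trace.

Walk down the trace from the output, as long as some predecessor has a set of size greater than $n/3$. The walk ends at a $+$ gate $g$ with $n/3<|S(g)|\leq2n/3$. Fix a gate $g$ at which it ends with probability at least $1/s$.

\textbf{A good edge.}
Let $\pi_e$ be the probability that $\zeta_{g,e}$ passes the random test of $e$. By Lemma~\ref{lem:gate} and independence, $\prod_e\pi_e\geq1/s$. At least $\gamma n$ edges have exactly one endpoint in $S(g)$. One of these edges $e$ satisfies
\[
\pi_e\geq s^{-1/(\gamma n)}\geq1-\frac{\ln s}{\gamma n}.
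\]
The fraction of points $A$ at which $\zeta_{g,e}$ fails some test is thus at most $L\ln s/(\gamma n)$. For $s\leq2^{cn/N}$ and a small enough absolute constant $c$, this is less than $1/2$.

\textbf{The solution.}
Put $\delta=\delta_{g,e}$. Exactly one of its two terms lies in $\ida$, so $\delta\in R\setminus\ida$, and in particular $\delta\neq0$. Define
\[
x_k(A)=\frac{\partial Z_{g,e}(A^k,z^k)}{\delta}=x_k^*(A)+\frac{\partial\zeta_{g,e}(A^k,z^k)}{\delta},
\]
where the second equality is \eqref{eq:kink}. This function has scope $I_k$. Since $x^*$ is a solution, Lemma~\ref{lem:tests} shows that $A$ is good whenever $\zeta_{g,e}$ passes all tests at $A$. Hence $x$ is a majority solution.

The number $\delta x_k(A)$ is an integer combination of values of $f_g$ at integral inputs, so it lies in $R$. Finally, let $R=\Q$ and let $\Delta$ be as in Lemma~\ref{lem:trace}(c). Then $\Delta\delta x_k(A)$ is an integer, and $\Delta\delta$ is a nonzero difference of two integers in $[0,2^{\enc\Phi}]$. This bounds the denominator of $x_k(A)$.
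\end{proof}

\section{Lower Bounds on the Encoding Length}

We need a system whose majority solutions all contain a long number. If we can enforce $x'=\theta x$ and $x''=\theta x'$, we obtain $x''=\theta^2x$. Iterating this gives a binary tree of equations, which a single failure destroys. We therefore enforce many convex combinations of the two equations, any two of which imply both.

\paragraph{The Squaring System.}
Let $H$ be the smallest power of two with $H\geq2m$, and let $\ell=m\log_2H$. Split $A\in\{\pm1\}^\ell$ into $m$ blocks, and read block $i$ as a number $\alpha_i\in\{0,1/H,\dots,(H-1)/H\}$. The unknowns are $x_i,x_i''$ for $0\leq i\leq m$ and $x_i'$ for $0\leq i<m$. Those with index $i$ have the first $i$ blocks as their scope. The equations are $x_0=1$, $x_m=3x_m''$, and, for $i\in[m]$,
\begin{equation}\label{eq:square}
x_i=(1-\alpha_i)x_{i-1}+\alpha_ix'_{i-1},\qquad x_i''=(1-\alpha_i)x'_{i-1}+\alpha_ix''_{i-1}.
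\end{equation}
Each value of $\alpha_i$ defines a subcube. On it, the equations \eqref{eq:square} have constant integer coefficients after multiplication by $H$.

Let $\theta_i=3^{-2^{m-i}}$, so that $\theta_m=1/3$ and $\theta_{i-1}=\theta_i^2$. Substitution shows that
\[
x_i=\prod_{j\leq i}(1-\alpha_j+\alpha_j\theta_j),\qquad x_i'=\theta_{i+1}x_i,\qquad x_i''=\theta_ix_i
\]
is a product solution with rational tables. The size is $N=\mathcal O(m^3)$.

\begin{lemma}\label{lem:square}
Every majority solution of the squaring system has $x_0''=3^{-2^m}$.
\end{lemma}
\begin{proof}
Call a prefix $(\alpha_1,\dots,\alpha_i)$ \emph{rich} if the fraction of its extensions that are not good is less than $(1-1/H)^{m-i}$. Every rich prefix has a good extension. We show by downward induction on $i$ that $x_i''=\theta_ix_i$ at every rich prefix of length $i$. For $i=m$ this is one of the equations.

Consider a rich prefix of length $i-1$. At least two values of $\alpha_i$ extend it to a rich prefix. Otherwise a fraction of at least $(1-1/H)^{m-i+1}$ of its extensions would fail to be good. For both values, \eqref{eq:square} holds because there is a good extension, and $x_i''=\theta_ix_i$ holds by induction. Hence
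\[
(1-\alpha_i)(x'_{i-1}-\theta_ix_{i-1})+\alpha_i(x''_{i-1}-\theta_ix'_{i-1})=0
\]
for two distinct values of $\alpha_i$. The two differences do not depend on $\alpha_i$, so both vanish. This gives $x''_{i-1}=\theta_i^2x_{i-1}$ and completes the induction.

The empty prefix is rich, since $(1-1/H)^m\geq1-m/H\geq1/2$. Thus $x_0''=\theta_0x_0=\theta_0$.
\end{proof}

\precision*
\begin{proof}
Apply Theorem~\ref{thm:forcing} to the squaring system, with the smallest even $n\geq\max\{4,mN/c\}$. This defines $P_m$ and proves part 1.

Let $\Phi$ be an STC for $f_{P_m}$ of size less than $2^m$. If its scalars are rational, take $R=\Q$ and $\ida=\{0\}$. We obtain a majority solution with denominators at most $2^{\enc\Phi}$. By Lemma~\ref{lem:square}, $2^{\enc\Phi}\geq3^{2^m}$. As the encoding length is never smaller than the size, this proves part 2.

If the scalars lie in $R=\Z[1/10]$, take the proper ideal $\ida=3R$. We obtain $\delta\notin3R$ with $\delta\cdot3^{-2^m}\in R$, which is impossible. This proves part 3.
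\end{proof}

\networks*
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:precision}(1). For the ReLU network, use the identities $a=a_+-(-a)_+$ and $\max\{a,b\}=a+(b-a)_+$.

An ICNN with rational weights and encoding length $E$ gives a signed STC, and by Lemma~\ref{lem:signs} an STC, of encoding length polynomial in $E$ and $m$. Theorem~\ref{thm:precision}(2) implies $E\geq2^{\Omega(m)}$.
\end{proof}

\section{Lower and Upper Bounds for Rings of Scalars}

The lower bound in Theorem~\ref{thm:rings} is the simplest case of the Forcing Theorem. For the upper bound, we replace each gate by $D$ gates with integer scalars. Each of them computes the image of the original value under an additive map that preserves all relevant comparisons.

\begin{lemma}\label{lem:descent}
Let $R$ be a subring of a real number field of degree $D$, let $P$ be a lattice polytope, and let $f_P$ have an STC of size $s$ over $R$. Then there are at most $D$ positive integers $\nu_i$, whose greatest common divisor is invertible in $R$, such that the functions $\nu_if_P$ can be computed together with $\mathcal O(D^2(s+1))$ $\max$ and $+$ gates and positive integer scalars.
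\end{lemma}
\begin{proof}
Let $\mathbb F$ be the $\Q$-span of $R$. This is a field, and we may assume that its degree is $D$. After merging consecutive scalar gates and deleting unused gates, the circuit has $\mathcal O(s+1)$ gates in total.

\textbf{Finitely many inputs suffice.}
Let $W\subset\Z^d$ be a finite set that contains the normals of an inequality description of $P$ and, for each vertex, an objective maximized only there. Suppose that a polytope $P'$ satisfies $f_{P'}=\nu f_P$ on $W$ for some $\nu>0$. Then $P'\subseteq\nu P$, and $P'$ contains every vertex of $\nu P$. So $P'=\nu P$.

\textbf{Lattices.}
For each gate $g$, choose a finitely generated additive group $\Lambda_g\subseteq R$ of rank $D$ that contains $1$. Going through the gates in topological order, we can ensure that $\Lambda_g\supseteq\lambda\Lambda_{g'}$ for each predecessor $g'$. Here $\lambda$ is the scalar of $g$, or $1$ if $g$ is not a scalar gate.

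The $\Q$-linear maps $\mathbb F\to\R$ form a real vector space of dimension $D$. It contains the dual lattices $\Lambda_g^*=\{\varphi:\varphi(\Lambda_g)\subseteq\Z\}$ and the inclusion $\iota\colon\mathbb F\to\R$. Its rational hyperplanes through the origin are the sets $\{\varphi:\varphi(a)=0\}$ with $a\in\mathbb F\setminus\{0\}$. None of them contains $\iota$.

Every rational simplicial cone can be subdivided into cones generated by parts of lattice bases~\cite[Section~2.6]{Ful93}. Apply this to a narrow full-dimensional cone around $\iota$. It follows that every open cone containing $\iota$ contains a basis of $\Lambda_g^*$ whose cone has $\iota$ in its interior.

\textbf{The new circuit.}
In topological order, we choose such a basis $\mathcal B_g$ of $\Lambda_g^*$ for each gate. We require the following of every $\varphi\in\mathcal B_g$.
\begin{enumerate}
\item[(a)] $\varphi(1)>0$.
\item[(b)] For each predecessor $g'$, the map $a\mapsto\varphi(\lambda a)$ lies in the interior of the cone of $\mathcal B_{g'}$.
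\item[(c)] If $g=\max\{g',g''\}$, then $\varphi$ preserves the sign of every nonzero number $f_{g'}(\omega)-f_{g''}(\omega)$ with $\omega\in W$.
\end{enumerate}
These conditions define an open cone containing $\iota$, so the basis exists.

For each $\varphi\in\mathcal B_g$ we build a gate whose value at every $\omega\in W$ is $\varphi(f_g(\omega))$. If $g$ is an input gate, multiply it by the positive integer $\varphi(1)$. Otherwise, the map in (b) belongs to $\Lambda_{g'}^*$, so it is a positive integer combination of $\mathcal B_{g'}$. The same combination of the gates built for $g'$ has value $\varphi(\lambda f_{g'}(\omega))$.

If $g$ is a scalar gate, this is the desired value. If $g$ is a $+$ gate or a $\max$ gate, apply the same operation to the values obtained for its two predecessors. This is correct by additivity and by (c), respectively. In total we use $\mathcal O(D^2(s+1))$ gates.

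Let $\varphi_1,\dots,\varphi_D$ be the basis at the output gate $g$, and put $\nu_i=\varphi_i(1)$. Since $f_P$ is integral on $W$, the gate for $\varphi_i$ agrees with $\nu_if_P$ on $W$, and hence everywhere. Let $\nu=\gcd(\nu_1,\dots,\nu_D)$. Every $\varphi_i(1/\nu)$ is an integer, so $1/\nu\in\Lambda_g\subseteq R$.
\end{proof}

\rings*
\begin{proof}
\textbf{Upper bound.}
Take the integers $\nu_i$ from Lemma~\ref{lem:descent}. Each prime factor of their greatest common divisor is invertible in $R$, and hence in $R'$. So the equation $\sum_i\beta_i\nu_i=1$ has a solution with all $\beta_i\in R'$.

The ring $R'\neq\Z$ contains a number in $(0,1)$ together with its powers, so it is dense in $\R$. Adding $R'$-multiples of the vectors $\nu_ie_1-\nu_1e_i$ shows that the solutions over $R'$ are dense among the real solutions. We may therefore take all $\beta_i>0$. Then $f_P=\sum_i\beta_i(\nu_if_P)$ gives the required STC.

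\textbf{Lower bound.}
Let the prime $p$ be invertible in $R$ but not in $R'$. Apply Theorem~\ref{thm:forcing} to the system with $\ell=0$ and the single equation $px=1$. Its solution $x=1/p$ is a product solution over $R$, and $N$ is a constant depending on $p$. We obtain a lattice polytope with $d=\Theta(n)$, bounded coordinates, and an STC of size $\mathcal O(d)$ over $R$.

The ideal $pR'$ of $R'$ is proper. An STC over $R'$ of size at most $2^{cn/N}$ would give $\delta\notin pR'$ with $\delta/p\in R'$, a contradiction.
\end{proof}

\end{document}
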